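# Lossless Resampling for Network Tight Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling methods for community detection call a node "scattered" when its cluster changes between resamples. However, it is unclear how much of the evidence in a network survives in these stability scores, or whether the resampling scheme matters. We answer both questions for tight community detection (TCD) in a block model with $K$ equal communities, logarithmic degrees, and $n^\beta$ scattered nodes of unknown connectivity. We find the sharp exact recovery threshold of TCD for any number of replications and a broad class of schemes, including sub-sampling and the Poisson bootstrap. For two communities, keeping half of the rows attains the information-theoretic limit. Half-samples and their sums are the only schemes in the class that do so for all parameters. For three or more communities no scheme attains the limit, although a stratified rule does. For two communities we also find the best scheme for each computational budget.

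## 1. Introduction

A common way to judge a clustering is to perturb the data, cluster again, and record how often each pair of objects stays together. Such co-membership frequencies underlie consensus clustering (Monti et al., 2003; Lancichinetti & Fortunato, 2012), tight clustering (Tseng & Wong, 2005), and core clustering (Henelius et al., 2016). The TCD method of Deng et al. (2024) uses them to remove scattered nodes, which belong to no community. It repeatedly applies spectral clustering to a random subset of the rows of the adjacency matrix and keeps the groups that rarely split.

The resampling scheme is usually treated as a tuning choice. Deng et al. (2024), for instance, keep 70% of the rows. They prove accuracy of the co-membership frequencies for pairs of tight nodes, and argue informally that a scattered node receives a random label in each replication. However, all replications use the same network, so a chance imbalance in the edges of a scattered node persists across them.

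As an example, suppose that a node has eight neighbors in one community and two in the other. If each neighbor is kept with probability 0.7, the node loses its strict majority with probability about 0.006. With probability 1/2, it does so with probability $56/1024$, which is exactly the p-value of the sign test. A difference of calibration could be absorbed into the cutoff. The real question is whether one scheme can separate scattered nodes from tight nodes when another fails at every cutoff.

Existing theory does not address this question. Cai & Li (2015) and Qian et al. (2019) cluster the tight nodes in the presence of outliers. Miao & Li (2023) identify noninformative nodes exactly by spectral scores, under sufficient conditions with unspecified constants. For heterogeneous degrees they need expected degrees much larger than $\log n$. Wilson et al. (2014) detect background nodes through binomial p-values. Sharp recovery thresholds are known for block models (Abbe & Sandon, 2015) and for a single run of spectral clustering (Abbe et al., 2020), and we borrow the degree-profile and leave-one-out techniques of these two papers. None of these results concerns resampling stability.

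A second line of work studies the calibration of resampling frequencies. The exactness of random half-samples goes back to Hartigan (1969). In phylogenetics, Felsenstein (1985) suggested deleting half of the data, Farris et al. (1996) advocated deleting a fraction $1/e$, and Newton (1996) derived large deviations for bootstrap frequencies. A special case of the functional equation behind our uniqueness theorem was studied by Puri & Rubin (1970) and Stadje (1994).

In this work, we show that TCD with $n^\lambda$ replications has the sharp threshold $\beta=\min\{\tau,\lambda\}/\kappa$, where $\tau$ and $\kappa$ are explicit functions of the model and the scheme (Theorem 4.6). We compare it with the threshold for arbitrary estimators (Theorem 4.7) and classify the schemes that lose nothing (Theorem 4.8). We then optimize the scheme when replications are limited (Theorem 4.9).

## 2. Model Setup

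Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of an undirected graph with independent edges and no self-loops. As in Cai & Li (2015) and Deng et al. (2024), the $N=n+m$ nodes consist of a set $\mathcal T$ of $n$ tight nodes and a set $\mathcal S$ of $m$ scattered nodes. Write $\ell=\log n$. "With high probability" means with probability tending to one.

**Tight nodes.** The set $\mathcal T$ is divided into a fixed number $K\ge2$ of communities $\mathcal T_1,\dots,\mathcal T_K$ of size $s=n/K$. Two tight nodes are adjacent with probability $a\ell/s$ within a community and $b\ell/s$ otherwise.

**Scattered nodes.** A scattered node $i$ is adjacent to each tight node with probability $c_i\ell/s$, where $c_i\ge0$ is unknown. The probabilities within $\mathcal S$ may vary from pair to pair. We call these parameters the *background*. A background is *ER-type with rate $c$* if every pair involving a scattered node has probability $c\ell/s$.

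**Degree profiles.** The profile $\mathbf x_i=(x_{i1},\dots,x_{iK})$ of node $i$ and its largest competing entries are

$$x_{ik}=\frac1\ell\sum_{j\in\mathcal T_k}A_{ij},\qquad y_{ik}=\max_{k'\ne k}x_{ik'}.$$

With the convention $0\log0=0$, define

$$h(x,c)=x\log\frac xc-x+c,\qquad G(\mathbf x)=\min_{c\ge0}\sum_kh(x_k,c)=\sum_kx_k\log\frac{x_k}{\bar x},$$

where $\bar x$ is the average of the $x_k$. Put $g(x,y)=G(x,y,\dots,y)$. The function $G$ measures how unlikely a profile is for a scattered node of any connectivity.

## 3. Tight Community Detection with General Resampling

We describe a resampling scheme by the law of a random weight $W\ge0$.

**Network resampling.** Draw i.i.d. copies $W_1,\dots,W_N$ and let $D=\mathrm{diag}(W_1,\dots,W_N)$. The resampled matrix is $D^{1/2}A$. For integer weights, it has the same right singular vectors as the matrix containing $W_j$ copies of each row $j$. Bernoulli$(\gamma)$ weights give *sub-sampling at rate $\gamma$*, and $\gamma=1/2$ gives *half-sampling*. Poisson weights give the Poisson bootstrap. Our results for sub-sampling also hold when exactly $\lfloor\gamma N\rfloor$ rows are selected (Appendix B.2).

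> **Algorithm 1** TCD with general resampling
>
> **Input:** $A$, $K$, the law of $W$, the number of replications $L$, and a cutoff $\alpha$.
>
> **Step 1.** For $l=1,\dots,L$:
> - **Step 1.1.** Draw new weights and compute the leading $K$ right singular vectors of $D^{1/2}A$.
> - **Step 1.2.** Find $K$ centers for the rows of the singular vector matrix, with k-means cost within a fixed factor of the optimum. Leave a node unassigned if its column in $D^{1/2}A$ is zero. Assign every other node to a nearest center.
> - **Step 1.3.** Set $C^{(l)}_{ij}=1$ if $i$ and $j$ are assigned to the same center, and $C^{(l)}_{ij}=0$ otherwise.
>
> **Step 2.** Let $\bar C=L^{-1}\sum_lC^{(l)}$, and join $i\neq j$ when $\bar C_{ij}>1-\alpha$.
>
> **Step 3.** In this graph, repeatedly grow a maximal clique and remove it. Output the cliques with more than $N/(2K)$ nodes as communities, and all other nodes as scattered.

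Apart from the general weights, this differs from the algorithm of Deng et al. (2024) in three small ways. Nodes with no sampled neighbor are left unassigned, the minimum component size is explicit, and the final reclustering step is omitted.

**Exact recovery.** We say that TCD *succeeds* if each $\mathcal T_k$ is a clique with no outgoing edge in the graph of Step 2. For large $n$, this holds exactly when Step 3 returns the true communities for every search order.

## 4. Theoretical Properties

Our analysis rests on three assumptions.

**Assumption 4.1** (Signal strength). The constants $a>b>0$ satisfy $\sqrt a-\sqrt b>1$.

In our normalization, this is the threshold for exact recovery without scattered nodes (Abbe & Sandon, 2015).

**Assumption 4.2** (Background). We have $m=\lceil n^\beta\rceil$ for a fixed $\beta\in(0,1)$. All probabilities involving scattered nodes are at most $\bar c\,\ell/s$ for some constant $\bar c$.

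The constant $\bar c$ is arbitrary and unknown, so scattered nodes may have lower or higher degrees than tight nodes.

**Assumption 4.3** (Resampling scheme). The probability $p_0=\mathbb P(W=0)$ lies in $(0,1)$, and $M(t)=\mathbb Ee^{tW}$ is finite for all real $t$. Moreover, $\log L/\log n\to\lambda\in[0,\infty]$.

This covers the examples of Section 3. A fixed number of replications corresponds to $\lambda=0$.

The three assumptions are in force from now on. In a single replication, number the clusters so that they agree best with the true communities. Let $\tilde z_i$ be the label of node $i$, with $\tilde z_i=0$ if it is unassigned, and let $X_{ik}=\sum_{j\in\mathcal T_k}A_{ij}W_j$.

**Lemma 4.4.** *Fix $R,\epsilon>0$. For large $n$, with probability at least $1-n^{-R}$ over the graph and the weights, all but $\epsilon n$ tight nodes receive their true label, and every assigned node satisfies*

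$$X_{i\tilde z_i}\ge\max_kX_{ik}-\epsilon\ell .$$

*The same holds for $W\equiv1$.*

Lemma 4.4, proved in Appendix B.1, says that each replication acts as a weighted vote among neighbors. Since $R$ is arbitrary, this remains true in the rare replications that change a label. To describe those, let $\Lambda=\log M$ and

$$J(x,y)=\sup_{t\ge0}\{-x\Lambda(-t)-y\Lambda(t)\},\qquad x,y\ge0. \tag{1}$$

**Lemma 4.5.** *Let $u_{ik}=\mathbb P(\tilde z_i\ne k\mid A)$. For every $\delta>0$, with high probability, all nodes $i$ and labels $k$ satisfy*

$$n^{-J(x_{ik},y_{ik})-\delta}\le u_{ik}\le n^{-J(x_{ik},y_{ik})+\delta}.$$

The proof is in Appendix B.2. In effect, TCD ranks nodes by $J$. Its performance depends on two constants:

$$\tau=\min\{J(x,y):h(x,a)+h(y,b)\le1\},\qquad \kappa=\sup_{0\le r<1}\frac{J(1,r)}{g(1,r)}. \tag{2}$$

Both are positive and finite. The least stable tight node changes its label with probability $n^{-\tau+o(1)}$. Over all backgrounds, the corresponding exponent of the most stable scattered node can approach $\kappa\beta$.

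**Theorem 4.6** (Sharp threshold for TCD).

*(a) If $\kappa\beta<\eta<\min\{\tau,\lambda\}$, then for every background, TCD with $\alpha=n^{-\eta}$ succeeds with high probability.*

*(b) If $\kappa\beta>\min\{\tau,\lambda\}$, there is an ER-type background for which, with high probability, no value of $\alpha$ makes TCD succeed.*

Appendix B.3 contains the proof. The tuning in (a) does not require $a$ or $b$, since $\eta$ and $\lambda$ can be taken just above $\kappa\beta$. By (b), a fixed or polylogarithmic $L$ cannot guarantee exact recovery, however strong the communities are.

To judge this threshold, we compare it with

$$\beta^*=\min\{g(x,y):h(x,a)+(K-1)h(y,b)\le1\}. \tag{3}$$

We also introduce a *stratified rule*. Run Steps 1.1 and 1.2 once with $W\equiv1$. If node $i$ has degree $d_i$ and $d_i^{\rm in}$ neighbors in its own cluster, set

$$\pi_i=\mathbb P\{\mathrm{Bin}(d_i,1/K)\ge d_i^{\rm in}\},$$

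with $\pi_i=1$ for isolated nodes. Keep $i$ in its cluster if $\pi_i<\alpha$, and declare it scattered otherwise. This p-value is of the type used by Wilson et al. (2014). It is also a resampling frequency. Keep the members of the node's own cluster at rate $1-1/K$ and all other nodes at rate $1/K$. The own cluster then fails to hold a strict majority of the kept neighbors with probability $\pi_i$, because the dropped inside neighbors and kept outside neighbors together number $\mathrm{Bin}(d_i,1/K)$.

**Theorem 4.7** (Information-theoretic threshold). *If $\beta<\eta<\beta^*$, then for every background, the stratified rule with $\alpha=n^{-\eta}$ recovers $\mathcal S$ and all communities with high probability. If $\beta>\beta^*$ and the nodes are presented in uniformly random order, there is an ER-type background for which every estimator fails with high probability, even when all parameters are known.*

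The proof is in Appendix B.4. We call a scheme *lossless at $(a,b)$* if $\tau/\kappa=\beta^*$, so that TCD with enough replications has the optimal threshold. Our main result determines when this happens.

**Theorem 4.8** (Lossless schemes). *Every scheme satisfies $\tau/\kappa\le\beta^*$.*

*(a) Let $K=2$. If $W$ is a positive multiple of a $\mathrm{Bin}(\theta,1/2)$ variable for an integer $\theta\ge1$, then $\kappa=\theta$ and the scheme is lossless at every $(a,b)$. Any other scheme is lossless only on a set of $(a,b)$ of Lebesgue measure zero.*

*(b) Let $K=2$. Sub-sampling at a rate $\gamma\ne1/2$ and the Poisson$(\nu)$ bootstrap are lossless at no $(a,b)$. Their respective constants are*

$$\kappa=\max\Big\{\frac{\gamma}{1-\gamma},\ \log_2\frac1{1-\gamma}\Big\}\qquad\text{and}\qquad\kappa=\frac{\nu}{\log2}.$$

*(c) If $K\ge3$, no scheme is lossless at any $(a,b)$.*

Appendix B.5 gives the proof. For $K=2$, rates above $1/2$ overstate the stability of high-degree nodes with a slim majority, and rates below $1/2$ overstate that of low-degree nodes with a unanimous vote. No cutoff can correct such a change of ranking. For $K\ge3$, stability is governed by the strongest rival community, whereas the best test pools all rivals. Whenever $\tau/\kappa<\beta<\min\{\beta^*,1\}$, exact recovery is possible, but TCD fails on some background for every $L$ and $\alpha$.

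Since $\kappa\ge1$ for the schemes in (a), they need at least about $m$ replications. The last theorem treats smaller budgets.

**Theorem 4.9** (Best scheme for a given budget). *Let $K=2$.*

*(a) Suppose that some scheme satisfies $\kappa\beta<\min\{\tau,\lambda\}$. If $\lambda>\beta$, then half-sampling satisfies it too. If $\lambda\le\beta$, then so does sub-sampling at every rate below and sufficiently close to $1-2^{-\lambda/\beta}$.*

*(b) For $0<v\le1$, sub-sampling at rate $1-2^{-v}$ has $\kappa=v$ and*

$$\frac\tau\kappa\ \ge\ \frac{2^v-1}{v}\,\beta^*\ >\ (\log 2)\,\beta^*.$$

The proof is in Appendix B.6. For two communities, plain sub-sampling is therefore optimal at every budget, with rate essentially $\min\{1/2,\,1-2^{-\log L/\log m}\}$. Even when $L$ is an arbitrarily small power of $m$, it retains more than 69% of the optimal exponent.

## 5. Discussion

The resampling scheme determines the recovery threshold of TCD, and half-sampling plays a distinguished role. Our analysis has three limitations. First, it assumes equal community sizes and a common between-community probability. Second, it concerns asymptotic exact recovery away from the boundary cases. It does not contradict the good F-scores that Deng et al. (2024) report with $L=50$, and we have not studied finite samples. Third, Assumption 4.3 excludes the exponential weights of the Bayesian bootstrap. These satisfy equation (7) below, but they can be of order $\log n$ and have no atom at zero, so our proofs do not apply to them.

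Natural extensions include such weights, degree-corrected models, and a number of scattered nodes proportional to $n$.

## Impact Statement

This work is theoretical. It shows that a node with no community can look very stable under resampling, which matters when stability scores are used to screen proteins or user accounts.

## A. Preliminary Notations and Lemmas

### A.1. Details of Notation

Rescaling $W$ changes neither the algorithm nor $J$, so we assume $\mathbb EW=1$ in Appendices A, B.1 and B.2. Constants $C$ may depend on the model, the law of $W$, and $R$, but not on $n$ or $\epsilon$. For an $N\times K$ matrix $F$, we write $F_i$ for its $i$th row.

| Notation | Description |
|---|---|
| $\Theta\in\{0,1\}^{N\times K}$ | membership matrix, with zero rows on $\mathcal S$ |
| $B$ | $(a-b)I_K+b\mathbf 1\mathbf 1^\top$ |
| $P_0$ | $(\ell/s)\Theta B\Theta^\top$ |
| $W_{\max}$ | $\max_jW_j$ |
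| $\mathcal I_k(\mathbf x)$ | $h(x_k,a)+\sum_{k'\ne k}h(x_{k'},b)$ |
| $J_0(r),\ g_0(r)$ | $J(1,r),\ g(1,r)$ |

The feasible sets in (2) and (3) are compact, convex, and contain $(a,b)$. They lie in $\{x>y\}$, because $h(x,a)+h(x,b)\ge(\sqrt a-\sqrt b)^2>1$ for all $x$.

### A.2. Useful Lemmas

**Lemma A.1** (Concentration). *Fix $R,t>0$. For large $n$, with probability at least $1-n^{-R}$,*

$$\|A-P_0\|\le C\sqrt\ell,\qquad \max_i\sum_jA_{ij}(1+W_j)\le C\ell,$$

$$W_{\max}=o(\ell),\qquad \Theta^\top D\Theta=s(I_K+o(1)),\qquad \sum_je^{2tW_j}\le2NM(2t).$$

*Here $C$ does not depend on $t$, and the $o(\cdot)$ terms have deterministic bounds.*

*Proof.* Theorem 5.2 of Lei & Rinaldo (2015) states the following. If edges are independent, $N\max_{ij}\mathbb EA_{ij}\le d$, and $d\ge c_0\log N$, then $\|A-\mathbb EA\|\le C(R,c_0)\sqrt d$ with probability at least $1-N^{-R}$. Since $\|\mathbb EA-P_0\|\le C\ell\sqrt{m/n}=o(1)$, the first bound follows.

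The second follows from $\mathbb E\exp\{\sum_jA_{ij}(1+W_j)\}\le e^{C\ell}$ and Markov's inequality. The third follows from $\mathbb P(W>\epsilon\ell)\le M(t')n^{-t'\epsilon}$, valid for all $t',\epsilon>0$. The last two concern averages of i.i.d. variables with all moments finite. By Rosenthal's inequality, such an average deviates from its mean by a fixed amount with probability smaller than every power of $n$. □

**Lemma A.2** (Range of the profiles). *Fix $\delta>0$. Each of the following holds with high probability.*

*(a) Every node has degree at most $C\ell$ and at most $C$ scattered neighbors. Every profile in $\mathcal T_k$ is within distance $\delta$ of $\{\mathcal I_k\le1\}$. Every $i\in\mathcal S$ has $G(\mathbf x_i)\le\beta+\delta$.*

*(b) Fix $\mathbf v\in(0,\infty)^K$. If $\mathcal I_1(\mathbf v)<1$, some node of $\mathcal T_1$ has a profile within $\delta$ of $\mathbf v$. If the background is ER-type with rate $c>0$ and $\sum_kh(v_k,c)<\beta$, some scattered node has such a profile.*

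*Proof.* Let $s'=s(1-o(1))$. By Stirling's formula, uniformly over bounded $x$ and $c$,

$$\mathbb P\{\mathrm{Bin}(s',c\ell/s)=x\ell\}\le n^{-h(x,c)+o(1)}.$$

The matching lower bound holds for fixed $c>0$ and integer $x\ell$.

(a) The degree bound is in Lemma A.1. A node has at least $q$ scattered neighbors with probability at most $(m\bar c\ell/s)^q$, which is $o(1/N)$ for a large constant $q$. Only $O(\ell^K)$ profiles respect the degree bound. For any $\delta'>0$, a union bound therefore gives $\mathcal I_k\le1+\delta'$ on $\mathcal T_k$, and $G(\mathbf x_i)\le\sum_kh(x_{ik},c_i)\le\beta+\delta'$ on $\mathcal S$. Compactness of the sublevel sets of $\mathcal I_k$ gives the claim.

(b) Fix $U\subset\mathcal T_1$ of size $\lfloor n/\ell^2\rfloor$. With high probability, every node has $o(\ell)$ neighbors in $U$. The neighbor counts of the nodes of $U$ in the sets $\mathcal T_k\setminus U$ are independent. For each node they equal $(\lfloor v_k\ell\rfloor)_k$ with probability $n^{-\mathcal I_1(\mathbf v)+o(1)}\gg1/|U|$, so some node attains these values. For scattered nodes the profiles are already independent, and the same argument applies. □

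**Lemma A.3** (Properties of the exponent).

*(a) $J$ is continuous on $[0,\infty)^2$, homogeneous of degree one, and nonincreasing in $y$. It is zero for $x\le y$ and positive for $x>y$. Also $J(x,0)=x\log(1/p_0)$.*

*(b) The map $t\mapsto r=\Lambda'(-t)/\Lambda'(t)$ is a decreasing bijection from $[0,\infty)$ to $(0,1]$. The function $J_0$ is analytic on $(0,1]$, and*

$$J_0'(r)=-\Lambda(t),\qquad J_0(r)-rJ_0'(r)=-\Lambda(-t). \tag{4}$$

*Moreover, $0<\kappa<\infty$.*

*(c) Every $\mathbf x\in[0,\infty)^K$ satisfies $J(x_k,\max_{k'\ne k}x_{k'})\le\kappa G(\mathbf x)$ for all $k$.*

*Proof.* (a) The objective in (1) is concave in $t$, vanishes at zero, and has derivative $x-y$ there. Also $\Lambda(t)\ge0$ and $\Lambda(-t)\downarrow\log p_0$. These facts give everything except continuity. The function $J_0$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. Homogeneity and $0\le J\le x\log(1/p_0)$ then give continuity of $J$.

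(b) We have $\Lambda'>0$, $\Lambda''>0$, and $\Lambda'(-t)\to0$ as $t\to\infty$. Hence $r(t)$ is analytic, has negative derivative, and tends to zero. The equation $r=r(t)$ is the first-order condition in (1), which gives analyticity and (4). Both $J_0$ and $g_0$ vanish together with their first derivatives at $r=1$, and $g_0''(1)=(K-1)/K$. Thus $J_0/g_0$ is positive and continuous on $[0,1)$, with a finite limit at 1.

(c) By (a), we may assume $k=1$ and $x_1>x_2\ge\dots\ge x_K$. Replace each $x_{k'}$ by $\max\{x_{k'},v\}$ and increase $v$ from $0$ to $x_2$. The moving coordinates are the smallest ones, so their partial derivatives $\partial_{k'}G=\log(x_{k'}/\bar x)$ are nonpositive. Therefore $G(\mathbf x)\ge g(x_1,x_2)\ge J(x_1,x_2)/\kappa$. □

## B. Proof of Theoretical Guarantees

### B.1. Proof of Lemma 4.4

We use the event of Lemma A.1 with $R+1$ in place of $R$ and $t=(R+2)/\epsilon$. It suffices to prove the lemma for small $\epsilon$, with $C\epsilon$ in place of $\epsilon$ in the displayed inequality. The argument does not use $p_0>0$.

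**Step 1: Global approximation.** Let $H=ADA$. Let $V$ contain its leading $K$ orthonormal eigenvectors, which are the singular vectors in Algorithm 1. Put

$$\Pi=VV^\top,\qquad F=\Pi\Theta,\qquad Y=AF,\qquad \mu=\max\{1,\max_j\|F_j\|\}.$$

We have $\|D^{1/2}(A-P_0)\|\le C\sqrt{W_{\max}\ell}=o(\ell)$ and $\|D^{1/2}P_0\|\le C\ell$. Hence

$$\|H-H_0\|=o(\ell^2),\qquad\text{where } H_0=(\ell^2/s)\Theta B^2\Theta^\top.$$

The $K$ nonzero eigenvalues of $H_0$ are at least $(a-b)^2\ell^2$. The Davis–Kahan theorem gives $\|\Pi-\Theta\Theta^\top/s\|=o(1)$. Consequently

$$\|F-\Theta\|_F=o(\sqrt n),\qquad \|Y-\ell\Theta B\|_F=o(\ell\sqrt n), \tag{5}$$

and $V^\top\Theta=\sqrt s(O+o(1))$ for an orthogonal matrix $O$. The columns of $F$ span an invariant subspace of $H$, so $HF=F\Gamma$ for a $K\times K$ matrix $\Gamma$. Multiplying on the left by $\Theta^\top$ shows that $\Gamma=\ell^2(B^2+o(1))$.

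**Step 2: Removing one node.** Fix $i$ and let $\mathbf a$ be the $i$th column of $A$. Put $\Delta=e_i\mathbf a^\top+\mathbf ae_i^\top$ and $A'=A-\Delta$. Define $H',\Pi',F',Y'$ from $A'$ and the same weights. Since $\|\Delta\|\le C\sqrt\ell$, Step 1 applies to them as well. The $i$th rows of $A'$ and $F'$ vanish. From $H-H'=AD\Delta+\Delta DA'$ we obtain

$$(H-H')F=W_i\,\mathbf aY_i+AD\mathbf a\,F_i+e_i\mathbf a^\top DA'F.$$

We have $W_i\le\ell$, $\|\mathbf a\|\le C\sqrt\ell$, $\|A\|\le C\ell$ and $\|D\mathbf a\|_1\le C\ell$. The rows of $AF$ and $A'F$ have norm at most $C\ell\mu$. Therefore $\|(H-H')F\|_F\le C\mu\ell^{5/2}$.

The leading $K$ eigenvalues of $H$ exceed the nonleading eigenvalues of $H'$ by at least $\ell^2/C$. The $\sin\Theta$ theorem thus gives $\|\Pi-\Pi'\|_F\le C\ell^{-2}\|(H-H')V\|_F$. As $F=\sqrt sV(O+o(1))$, it follows that

$$\|F-F'\|_F\le\sqrt s\,\|\Pi-\Pi'\|_F\le C\mu\sqrt\ell.$$

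For a neighbor $j$ of $i$, we have $Y_j-Y_j'=(A(F-F'))_j$, because $F'_i=0$. The submatrix of $A$ formed by the rows of these $O(\ell)$ neighbors has operator norm at most $\|A-P_0\|+o(1)\le C\sqrt\ell$. By Cauchy–Schwarz,

$$\sum_jA_{ij}W_j\|Y_j-Y'_j\|\le (CW_{\max}\ell)^{1/2}\cdot C\sqrt\ell\cdot C\mu\sqrt\ell=o(\mu\ell^2). \tag{6}$$

**Step 3: Inaccurate neighbors.** Let $\mathcal B_i=\{j:\|Y'_j-\ell(\Theta B)_j\|>\epsilon\ell\}$. By (5) for $Y'$, on our event $|\mathcal B_i|\le\delta_nN$ for a deterministic $\delta_n\to0$. The set $\mathcal B_i$ is determined by $(A',D)$, which is independent of $\mathbf a$. Condition only on a value of $(A',D)$ for which $|\mathcal B_i|\le\delta_nN$ and $\sum_je^{2tW_j}\le2NM(2t)$. By Cauchy–Schwarz,

$$\log\mathbb E\exp\Big(t\sum_{j\in\mathcal B_i}A_{ij}W_j\Big)\le\frac{C\ell}{n}\sum_{j\in\mathcal B_i}e^{tW_j}\le C\ell\sqrt{2\delta_nM(2t)}=o(\ell).$$

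Markov's inequality and a union bound show that $\sum_{j\in\mathcal B_i}A_{ij}W_j\le\epsilon\ell$ for all $i$, outside a further event of probability at most $n^{-R-1+o(1)}$.

**Step 4: Rowwise approximation.** Let $X_i=(X_{i1},\dots,X_{iK})$. The $i$th row of $F\Gamma=ADY$ gives

$$F_i\Gamma-\ell X_iB=\sum_jA_{ij}W_j\{Y_j-\ell(\Theta B)_j\}.$$

The terms with $j\in\mathcal B_i$ contribute at most $\epsilon\ell\cdot C\ell\mu$ in norm. By (6), the others contribute at most $C\epsilon\ell^2+o(\mu\ell^2)$. Since $\|X_i\|\le C\ell$, we get

$$\max_i\|F_i-X_iB^{-1}/\ell\|\le C\epsilon\mu.$$

In particular $\mu\le C+C\epsilon\mu$, so $\mu\le2C$ for small $\epsilon$. Put $\hat F=\sqrt sVO=F(I_K+o(1))$. Then

$$\max_i\|\hat F_i-X_iB^{-1}/\ell\|\le C\epsilon,\qquad\|\hat F-\Theta\|_F^2=o(n).$$

**Step 5: Clustering.** Rescaling and rotating the data and the centers, we may regard k-means as acting on the rows of $\hat F$. The centers $e_1,\dots,e_K$ have cost at most $2\|\hat F-\Theta\|_F^2+2m=o(n)$, so the computed centers also have cost $o(n)$. If $\rho_k$ is the distance from $e_k$ to the nearest computed center, then

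$$s\rho_k^2\le2\,\text{cost}+2\|\hat F-\Theta\|_F^2=o(n).$$

Thus the computed centers are $e_k+o(1)$ for $k=1,\dots,K$. All but $o(n)$ tight nodes have a row close to their own center. Such nodes are assigned, because a zero column gives a zero row of $V$.

Finally, the rows of $\hat F$ are bounded, so every assigned node has $\hat F_{i\tilde z_i}\ge\max_k\hat F_{ik}-o(1)$. The identity

$$(X_iB^{-1})_k-(X_iB^{-1})_{k'}=\frac{X_{ik}-X_{ik'}}{a-b}$$

completes the proof. □

### B.2. Proof of Lemma 4.5

Condition on a graph satisfying Lemma A.2(a). All profiles then lie in a fixed compact set, on which $J\le J_{\max}$. Let $R=J_{\max}+1$, and let $\epsilon>0$ be a constant chosen below. Apply Lemma 4.4 with $2R$, followed by Markov's inequality. With high probability over $A$, the conclusion of that lemma fails with conditional probability at most $n^{-R}$.

Fix $i$ and $k$, and write $x=x_{ik}$, $y=y_{ik}$ and $\psi(t)=x\Lambda(-t)+y\Lambda(t)$. We may assume $\delta<1$.

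**Upper bound.** If the conclusion of Lemma 4.4 holds and $\tilde z_i\ne k$, then $X_{ik'}-X_{ik}\ge-\epsilon\ell$ for some $k'\ne k$. This includes the case of an unassigned node. Chernoff's bound gives, for every $T>0$,

$$u_{ik}\le n^{-R}+K\,n^{\epsilon T+\min_{0\le t\le T}\psi(t)}.$$

By Dini's theorem, $-\min_{[0,T]}\psi\uparrow J(x,y)$ uniformly on compact sets. Choose $T$ large and then $\epsilon$ small.

**Lower bound for small $y$.** Node $i$ is unassigned with probability $p_0^{d_i}$, and $d_i\le(x+Ky)\ell+C$. Recall that $J(x,0)=x\log(1/p_0)$ and that $J$ is uniformly continuous on compact sets. Hence there is $\epsilon_0>0$ such that $u_{ik}\ge n^{-J(x,y)-\delta}$ whenever $y\le\epsilon_0$.

**Lower bound for $y>\epsilon_0$.** Choose $k'\ne k$ with $x_{ik'}=y$, and put $Z=X_{ik'}-X_{ik}$. By Lemma 4.4,

$$u_{ik}\ge\mathbb P(Z>\epsilon\ell\mid A)-n^{-R}.$$

For $t\ge0$ we have $\psi'(t)\ge\epsilon_0-C\Lambda'(-t)$. So there is $T$, independent of $i$ and $\epsilon$, with $\psi'(T)\ge\epsilon_0/2$. Take $\epsilon<\epsilon_0/4$.

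If $\psi'(0)\ge2\epsilon$, Chebyshev's inequality gives $\mathbb P(Z>\epsilon\ell\mid A)\ge1/2$. Otherwise, choose $t\in[0,T]$ with $\psi'(t)=2\epsilon$ and tilt the law of the weights by $e^{tZ-\ell\psi(t)}$. Under the tilted law, $Z$ has mean $2\epsilon\ell$ and variance $\ell\psi''(t)=O(\ell)$. It therefore lies in $(\epsilon\ell,3\epsilon\ell)$ with probability at least $1/2$. Undoing the tilt,

$$\mathbb P(Z>\epsilon\ell\mid A)\ge\tfrac12n^{\psi(t)-3\epsilon T}\ge\tfrac12n^{-J(x,y)-3\epsilon T}.$$

Taking $3\epsilon T<\delta$ finishes the proof. □

**Samples of fixed size.** Selecting $\lfloor\gamma N\rfloor$ rows amounts to conditioning Bernoulli$(\gamma)$ weights on an event of probability at least $1/(C\sqrt N)$. Lemma 4.4 remains valid because $R$ is arbitrary. The other probabilities above involve only $O(\ell)$ weights, whose joint mass function changes uniformly by a factor $1+o(1)$. Hence Lemma 4.5 and its consequences are unchanged.

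### B.3. Proof of Theorem 4.6

Let $\hat q_{ij}=1-\bar C_{ij}$ and $q_{ij}=\mathbb E(\hat q_{ij}\mid A)$. Given $A$, we have $L\hat q_{ij}\sim\mathrm{Bin}(L,q_{ij})$. Two nodes are together if both have label $k$, and apart if exactly one does. So for every $k$,

$$|u_{ik}-u_{jk}|\le q_{ij}\le u_{ik}+u_{jk}.$$

TCD succeeds exactly when $\hat q_{jj'}<\alpha\le\hat q_{ij}$ for all $k$, all distinct $j,j'\in\mathcal T_k$, and all $i\notin\mathcal T_k$.

**Part (a).** Take $\delta$ with $\kappa\beta+\delta<\eta<\tau-\delta$. By Lemmas 4.5, A.2(a) and A.3, with high probability,

$$u_{jk}\le n^{-\tau+\delta}\quad(j\in\mathcal T_k),\qquad u_{ik}\ge n^{-\kappa\beta-\delta}\quad(i\in\mathcal S).$$

For $i\in\mathcal T_{k'}$ with $k'\ne k$, we have $u_{ik}\ge1-u_{ik'}\ge1/2$. Therefore $q_{jj'}\le\alpha/2$ and $q_{ij}\ge2\alpha$ for all the pairs above. By Chernoff's bound, some $\hat q$ falls on the wrong side of $\alpha$ with probability at most $N^2e^{-\alpha L/C}$. This tends to zero because $\eta<\lambda$.

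**Part (b).** Choose $\sigma$ with $\min\{\tau,\lambda\}<\sigma<\kappa\beta$. By (2), continuity and homogeneity, there are $x>y>0$ with $g(x,y)<\beta$ and $J(x,y)>\sigma$. Take the ER-type background with rate $c=(x+(K-1)y)/K$. By Lemmas A.2(b) and 4.5, with high probability some $i\in\mathcal S$ has $u_{i1}\le n^{-\sigma}$.

*Case $\lambda<\sigma$.* With high probability, node $i$ has label 1 in all $L$ replications. By Lemma 4.4 with $R>\sigma$, the fraction $\phi_l$ of $\mathcal T_1$ not labeled 1 is at most $1/2$ in every replication $l$. In that replication, $i$ is apart from a fraction $\phi_l$ of $\mathcal T_1$. The fraction of pairs within $\mathcal T_1$ that are apart is at least $2\phi_l(1-\phi_l)\ge\phi_l$. Averaging over $l$ gives

$$\min_{j\in\mathcal T_1}\hat q_{ij}\le\max_{j\ne j'\in\mathcal T_1}\hat q_{jj'},$$

so no $\alpha$ succeeds.

*Case $\lambda\ge\sigma$.* Now $\tau<\sigma$. Also $\tau<J(a,b)$, because $(1-\epsilon)(a,b)$ is feasible in (2) for small $\epsilon$. Choose

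$$\tau<\tau_1<\tau_2<\min\{\sigma,J(a,b)\}.$$

Move a minimizer in (2) slightly toward $(a,b)$. This gives $x',y'>0$ with $h(x',a)+h(y',b)<1$ and $J(x',y')<\tau_1$. Apply Lemma A.2(b) to $(x',y',b,\dots,b)$ and to $(a,b,\dots,b)$. Since $J$ is nonincreasing in its second argument, Lemma 4.5 yields $j_1,j_0\in\mathcal T_1$ with $u_{j_11}\ge n^{-\tau_1}$ and $u_{j_01}\le n^{-\tau_2}$. Thus

$$q_{ij_0}\le2n^{-\tau_2},\qquad q_{j_0j_1}\ge\tfrac12n^{-\tau_1}.$$

As $Ln^{-\tau_1}\to\infty$, the inequalities of Markov and Chebyshev give $\hat q_{ij_0}<n^{-\tau_1}/4<\hat q_{j_0j_1}$ with high probability. Again no $\alpha$ succeeds.

If $\kappa\beta>\tau$, we can take $\sigma\in(\tau,\kappa\beta)$, and then the same background works for every $\lambda$. □

### B.4. Proof of Theorem 4.7

**Achievability.** On the compact set $\{\mathcal I_k\le1\}$, the $k$th coordinate exceeds all others by a positive constant. By Lemmas A.2(a) and 4.4, the initial clustering therefore labels every tight node correctly with high probability.

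Consider a node $i$ assigned to cluster $k$, and put

$$x=\frac{d_i^{\rm in}}{\ell},\qquad y=\frac{d_i-d_i^{\rm in}}{(K-1)\ell}.$$

Since $i$ has at most $C$ scattered neighbors, $x=x_{ik}+o(1)$, and $y$ is within $o(1)$ of the average of the other coordinates of $\mathbf x_i$. The standard entropy bounds for the binomial law give $\pi_i\ge n^{-g(x,y)}/(d_i+1)$, and $\pi_i\le n^{-g(x,y)}$ when $x\ge y$.

Both $G$ and $\mathcal I_k$ are convex and symmetric in the coordinates other than $k$, so averaging those coordinates does not increase them. By Lemma A.2(a), for any $\delta>0$, scattered nodes have $g(x,y)\le\beta+\delta$, while tight nodes have $x>y$ and $g(x,y)\ge\beta^*-\delta$. The cutoff $n^{-\eta}$ separates the two groups.

**Impossibility.** Let $(x^*,y^*)$ attain (3). Move $(x^*,y^*,\dots,y^*)$ slightly toward $(a,b,\dots,b)$ to obtain a positive vector $\mathbf v$ with $\mathcal I_1(\mathbf v)<1$ and $G(\mathbf v)<\beta$. Take the ER-type background with rate $c=\bar v$, and put

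$$\boldsymbol\omega=(\log(a/c),\log(b/c),\dots,\log(b/c))\ne0.$$

For small $\delta>0$ we still have $\sum_kh(v_k+\delta\omega_k,c)<\beta$. By Lemma A.2(b), with high probability there are $j\in\mathcal T_1$ and $i\in\mathcal S$ with $\langle\mathbf x_i-\mathbf x_j,\boldsymbol\omega\rangle\ge\delta\|\boldsymbol\omega\|^2/2$.

Exchange the roles of $i$ and $j$. Only the probabilities of their edges to $\mathcal T\setminus\{j\}$ change, and the log-likelihood increases by

$$\ell\langle\mathbf x_i-\mathbf x_j,\boldsymbol\omega\rangle+o(\ell)>0.$$

So with high probability the true partition does not maximize the likelihood. Under a uniformly random order, maximum likelihood has the largest probability of exact recovery among all estimators. □

### B.5. Proof of Theorem 4.8

Let $(x^*,y^*)$ attain (3), so that $x^*>y^*$. We have $y^*>0$, since at $y=0$ a small increase of $y$ lowers both the objective and the constraint function. The constraint is active, since otherwise shrinking the point would lower $g$. By Lagrange's condition, the nonzero vectors

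$$\nabla g(x^*,y^*)\qquad\text{and}\qquad\big(\log(x^*/a),\,(K-1)\log(y^*/b)\big)$$

are parallel. The point is also feasible in (2), so

$$\tau\le J(x^*,y^*)\le\kappa\,g(x^*,y^*)=\kappa\beta^*.$$

This proves the first assertion. It also shows that **equality requires $J_0/g_0$ to attain its supremum at the interior point $r^*=y^*/x^*\in(0,1)$.**

**Part (c).** Since $\partial_yg(x^*,y^*)<0$, Lagrange's condition forces $y^*\ne b$. For $K\ge3$, it follows that $h(x^*,a)+h(y^*,b)<1$. Then $(1-\epsilon)(x^*,y^*)$ is feasible in (2) for small $\epsilon$, and $\tau<J(x^*,y^*)\le\kappa\beta^*$.

In the rest of the proof $K=2$. The feasible sets in (2) and (3) then coincide, and

$$g_0'(r)=\log\frac{2r}{1+r},\qquad g_0(r)-rg_0'(r)=\log\frac2{1+r},\qquad g_0''(r)=\frac1{r(1+r)}.$$

**Part (b).** Recall that $J_0,g_0,J_0',g_0'$ all vanish at $1$. By two applications of the monotone form of l'Hôpital's rule, $J_0/g_0$ is strictly monotone on $(0,1)$ whenever $J_0''/g_0''$ is. In that case there is no interior maximum, and $\kappa$ is the larger endpoint value.

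For Bernoulli$(\gamma)$ weights, put $p=\Lambda'(t)$ and $q=\Lambda'(-t)$, so that $r=q/p$. From $\Lambda''=\Lambda'(1-\Lambda')$ we get $dr/dt=-r(2-p-q)$. By (4), $J_0''=p/\{r(2-p-q)\}$, and hence

$$\frac{J_0''}{g_0''}=\frac{p+q}{2-p-q}=\frac{\cosh t+\gamma/(1-\gamma)}{\cosh t+(1-\gamma)/\gamma}.$$

This is strictly monotone for $\gamma\ne1/2$. The ratio $J_0/g_0$ tends to $\gamma/(1-\gamma)$ as $r\to1$, and it equals $\log_2\{1/(1-\gamma)\}$ at $r=0$.

For Poisson$(\nu)$ weights, $J_0(r)=\nu(1-\sqrt r)^2$. Thus $J_0''/g_0''=\nu(1+r)/(2\sqrt r)$ is strictly decreasing, and $\kappa=J_0(0)/g_0(0)=\nu/\log2$.

**Part (a), sufficiency.** For $W\sim\mathrm{Bin}(\theta,1/2)$, substitute $p=1/(1+e^{-t})$ in (1). For $x\ge y$ this gives

$$J(x,y)=\theta\sup_{1/2\le p<1}\{x\log(2p)+y\log(2-2p)\}=\theta g(x,y).$$

Therefore $\kappa=\theta$ and $\tau=\theta\beta^*$.

**Part (a), reduction to a functional equation.** Suppose that $J_0/g_0$ is not constant. Being analytic, it has at most countably many maximizers in $(0,1)$. Fix one of them, $r$, and let $(g_1,g_2)=\nabla g(1,r)$. If $r^*=r$, Lagrange's condition gives

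$$(a,b)=x^*\,(e^{\xi g_1},\,re^{\xi g_2})$$

for some $\xi\ne0$. The active constraint reads $1/x^*=h(1,e^{\xi g_1})+h(r,re^{\xi g_2})$. Thus $(a,b)$ lies on a smooth curve parameterized by $\xi$. Countably many such curves have measure zero.

It remains to treat the case $J_0=\theta g_0$ on $(0,1)$ for a real $\theta>0$. Put $f(t)=M(t)^{-1/\theta}$. By (4), $f(t)=2r/(1+r)$ and $f(-t)=2/(1+r)$ for $t>0$. Hence

$$M(t)^{-1/\theta}+M(-t)^{-1/\theta}=2\qquad\text{for all }t\in\mathbb R. \tag{7}$$

For $\theta=1$, this says that $|W_1-W_2|$ has the law of $W$, which is the problem of Puri & Rubin (1970). We solve (7) for all $\theta>0$ under Assumption 4.3.

**Part (a), solution of (7).** We first bound the growth of $M$. Letting $t\to\infty$ in (7) gives $p_0^{-1/\theta}=2$. Choose $w_0$ with $\mathbb P(0<W\le w_0)>0$. For $t\ge0$, the mean value theorem gives

$$f(t)=p_0^{-1/\theta}-M(-t)^{-1/\theta}\ge\frac{M(-t)-p_0}{\theta}\ge\frac{\mathbb P(0<W\le w_0)}{\theta}\,e^{-w_0t}.$$

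So the entire function $M$ satisfies $|M(z)|\le M(|z|)\le e^{C(1+|z|)}$ on $\mathbb C$.

Next, differentiating (7) gives $\Lambda'(t)f(t)=\Lambda'(-t)f(-t)$, and therefore

$$f(t)=\frac{2\Lambda'(-t)}{\Lambda'(t)+\Lambda'(-t)}.$$

Since $\Lambda'=M'/M$ is meromorphic, $f$ extends meromorphically to $\mathbb C$. The identities $f(z)+f(-z)=2$ and $\theta f'/f=-M'/M$ extend with it. By the second identity, all residues of $f'/f$ are negative, so $f$ has no zeros. That identity also shows that $\log|M|+\theta\log|f|$ is constant off a discrete set. Its value at the origin is zero.

Now consider $f(-z)/f(z)$. It is finite and nonzero wherever $f(z)$ is finite. At a pole of $f$ it tends to $-1$, since it equals $2/f(z)-1$. It is thus entire and has no zeros, so it equals $e^{\varphi(z)}$ for an entire $\varphi$ with $\varphi(0)=0$. Consequently $2/f=1+e^\varphi$, and

$$|1+e^{\varphi(z)}|=2|M(z)|^{1/\theta}\qquad\text{for all }z\in\mathbb C. \tag{8}$$

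The growth bound on $M$ gives $\operatorname{Re}\varphi(z)\le C(1+|z|)$. By the Borel–Carathéodory inequality and Cauchy's estimates, $\varphi(z)=wz$ for a constant $w$. We have $w>0$ because $f(-t)>f(t)>0$ for all $t>0$. Hence

$$M(t)=\Big(\frac{1+e^{wt}}2\Big)^{\theta},\qquad t\in\mathbb R.$$

By (8), the entire function $M$ vanishes to order $\theta$ at $\mathrm i\pi/w$, so $\theta$ is a positive integer. Thus $W/w\sim\mathrm{Bin}(\theta,1/2)$. □

### B.6. Proof of Theorem 4.9

Write $J^{(v)},\tau_v,\kappa_v$ for the quantities associated with sub-sampling at rate $1-2^{-v}$.

**Part (b).** By Appendix B.5, $J^{(v)}(1,r)/g_0(r)$ is monotone with endpoint values $v$ and $2^v-1$. For $v\le1$ we have $2^v-1\le v$. Hence $\kappa_v=v$ and $\tau_v\ge(2^v-1)\beta^*$. Finally, $2^v-1>v\log2$.

**A comparison inequality.** Suppose that $M=p+(1-p)\Phi$, where $p\in(0,1)$ and $\Phi$ is positive, increasing and log-convex with $\Phi(0)=1$. For $t\ge0$, put $t'=\log\Phi(t)\ge0$. Log-convexity gives $\Phi(-t)\ge e^{-t'}$. So the objective in (1) at $t$ is at most the objective for Bernoulli$(1-p)$ weights at $t'$. The exponent built from $M$ is therefore at most $J^{(v)}$ with $v=\log_2(1/p)$. We apply this twice.

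First, let $\Phi$ be the moment generating function of $W$ given $W>0$, and put $v_0=\log_2(1/p_0)$. This gives $J\le J^{(v_0)}$. Together with $\kappa\ge J_0(0)/g_0(0)$, we obtain

$$\tau\le\tau_{v_0},\qquad\kappa\ge v_0. \tag{9}$$

Second, let $p=2^{-v}$ and $\zeta\ge1$, and write $(p+(1-p)e^t)^\zeta=p^\zeta+(1-p^\zeta)\Phi(t)$. Here $\Phi$ is proportional to $(1+z)^\zeta-1$, where $z=e^t(1-p)/p$. We have

$$\frac1{(\log\Phi)'(t)}=\frac{(1+z)^\zeta-1}{\zeta z(1+z)^{\zeta-1}}=\int_0^1\Big(\frac{1+uz}{1+z}\Big)^{\zeta-1}du.$$

The integral is nonincreasing in $z$, so $\Phi$ is log-convex. The comparison gives $\zeta J^{(v)}\le J^{(\zeta v)}$. Thus $\tau_v/v$ is nondecreasing in $v$.

**Part (a).** Suppose that a scheme satisfies $\kappa\beta<\min\{\tau,\lambda\}$. Then $\beta<\tau/\kappa\le\beta^*$. If $\lambda>\beta$, half-sampling satisfies the condition, because $\kappa_1=1$ and $\tau_1=\beta^*$.

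If $\lambda\le\beta$, then (9) gives $v_0\le\kappa<\lambda/\beta\le1$. For every $v\in[v_0,\lambda/\beta)$, we have $\kappa_v\beta=v\beta<\lambda$ and

$$\frac{\tau_v}{\kappa_v}=\frac{\tau_v}{v}\ge\frac{\tau_{v_0}}{v_0}\ge\frac\tau\kappa>\beta.$$

So sub-sampling at rate $1-2^{-v}$ satisfies the condition. □
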